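\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathbb{R}P}
\newcommand{\CP}{\mathbb{C}P}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\dist}{dist}

\title{A teacher cannot lift the curse of dimensionality\\ for unions of balls}
\author{Claude}
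\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many points a teacher needs to convey the topology of a manifold to a learner who forms a union of balls. The teacher may choose the ambient dimension, the points and the radius of each ball. We prove that a manifold of dimension $m$ and Lusternik--Schnirelmann category $k$ requires at least $\exp(ck/\log(2m/k))$ points. Hence all essential manifolds and all symplectic manifolds require exponentially many. For projective spaces the bound is sharp up to the constant $c$, and it gives a superpolynomial gap between teaching from points and teaching from demonstrations. Behind these results is a general fact: for a connected union of $n$ balls in any dimension, the map to the $p$-th Postnikov section factors through a complex of dimension $O(p\log n)$, and the category is $O(\log^2 n)$.
\end{abstract}

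\section{Introduction}

A standard way to learn the topology of a manifold is to take the union of balls around the data points. The known guarantee for random data \cite{NSW} asks for a sample whose size is exponential in the dimension of the manifold. Wang, Givchi and Shafto \cite{WGS} asked what changes when a teacher selects the data. Working with curves and surfaces, they suggested that a teacher of isolated points gains little, and that a teacher who gives demonstrations gains much more. Their evidence was a comparison of constructions, such as $51$ points against $9$ for a torus. To establish either suggestion, one needs a lower bound that holds against every teacher.

We prove such a bound, with the dimension $m$ of the manifold as the parameter. It depends only on the homotopy type, and assumes nothing about reach, volume or ambient dimension. For large classes of manifolds it is $e^{cm}$. For real projective space it confirms both suggestions. The best teacher of points improves only polynomially on random sampling, while a demonstration can use superpolynomially fewer distinct points.

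Three lines of earlier work come close. First, a union of $n$ balls is homotopy equivalent to a complex with $n$ vertices, so bounds on vertex numbers apply \cite{AM,GMP,ABHK}. For $\RP^m$ these bounds are quadratic in $m$. No bound of this kind can be exponential, since $\RP^m$ has a triangulation with $e^{O(\sqrt m\log m)}$ vertices \cite{AAK}. Second, random projection shows that homology which survives while the common radius grows by a fixed factor has degree $O(\log n)$ \cite{Sheehy}; see \cite{Lotz} for a version with Gaussian width. A teacher, however, needs only one radius, and short-lived topology can be very rich \cite{EP}. Third, minimax lower bounds \cite{BRSSW} concern random data and a worst-case embedding, so they do not constrain a teacher.

Sec.~\ref{sec:prelim} fixes definitions and recalls standard tools. Sec.~\ref{sec:main} states and proves the lower bounds and compares them with demonstrations. Sec.~\ref{sec:conclusion} discusses what remains open.

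\section{Preliminaries}\label{sec:prelim}

Manifolds are smooth, closed and connected, and need not be orientable. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $X^{(q)}$ is the $q$-skeleton of a complex $X$. Balls are open. This loses nothing, because finitely many closed balls have the same nerve as slightly larger open ones.

As in \cite{WGS}, a learner in the \textbf{class $\A(\e)$} returns the union of the balls of radius $\e$ around the data. The \textbf{minimal teaching number} $T(\M)$ is the least size of a data set from which some such learner recovers the homotopy type of $\M$. The data may lie on any manifold of that homotopy type, in any Euclidean space.

Our bounds hold for a more generous model. A space $U$ \textbf{dominates} $\M$ if there are maps $\M\to U\to\M$ whose composite is homotopic to the identity. Let $T_*(\M)$ be the least $n$ such that a union of $n$ balls, with arbitrary centers and radii in some $\R^d$, dominates $\M$. Then $T_*(\M)\le T(\M)$. Domination allows the learner's output to have spurious holes. For example, it holds whenever $U$ contains $\M$ and lies in a tubular neighborhood of $\M$.

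The \textbf{category} $\cat f$ of a map $f$ into a path-connected space is the least $k$ such that the domain is covered by $k+1$ open sets on each of which $f$ is null-homotopic. The Lusternik--Schnirelmann category $\cat X$ is the category of the identity. It is at least the cup length of $X$, and $\cat X\le\cat U$ if $U$ dominates $X$. The category of a map is at most the dimension of its domain, and composing on either side cannot increase it \cite{CLOT}.

For a connected CW complex $X$ and $p\ge1$, the \textbf{Postnikov map} $\tau_p:X\to P_pX$ is an isomorphism on $\pi_i$ for $i\le p$, and $\pi_i(P_pX)=0$ for $i>p$ \cite{Hatcher}. Thus $P_1X=K(\pi_1X,1)$. The map $\tau_p$ is natural up to homotopy and is an isomorphism on cohomology in degrees at most $p$. For $p'\ge p$ there are compatible maps $P_{p'}X\to P_pX$. These maps and $\tau_p$ have $p$-connected homotopy fibers. The vanishing of the higher homotopy groups gives:
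\begin{itemize}
\item[(P)] A map to $P_pX$, defined on a subcomplex containing the $(p+1)$-skeleton of a CW complex, extends to the whole complex. Two maps to $P_pX$ that are homotopic on the $p$-skeleton are homotopic.
\end{itemize}

We use three facts from probability. Here $\gamma$ is a standard Gaussian vector.
\begin{itemize}
\item \emph{Concentration} \cite[Theorem 5.6]{BLM}. If $F$ is $1$-Lipschitz and $r>0$, then $\Pr[F(\gamma)\ge\E F(\gamma)+r]\le e^{-r^2/2}$.
\item \emph{Sudakov's inequality} \cite[Theorem 13.4]{BLM}. If the points of a finite set $S$ are at mutual distance at least $\delta$, then $\delta\sqrt{\log|S|}\le C\,\E\max_{v\in S}\ip{\gamma}{v}$.
\item \emph{The local lemma} \cite[Lemma 5.1.1]{AS}. Let each of finitely many events $E_z$ be determined by some members of a family of independent variables. Write $z'\sim z$ if $z'\neq z$ and the two events share a variable. If there are $w_z\in(0,1)$ with $\Pr[E_z]\le w_z\prod_{z'\sim z}(1-w_{z'})$ for all $z$, then with positive probability no $E_z$ occurs.
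\end{itemize}

\section{Teaching manifolds of high dimension}\label{sec:main}

\subsection{Teaching from sample points}

High dimension alone does not make teaching expensive.

\begin{example}\label{eg:sphere}
Take the $m+2$ vertices of a regular simplex inscribed in the unit sphere $S^m$. If $\sqrt{1-(m+1)^{-2}}<\e<1$, the nerve of their $\e$-balls is the boundary of the simplex. Hence $T(S^m)\le m+2$. The range of admissible radii shrinks as $m$ grows, which is why arguments based on persistence miss this teaching set.
\end{example}

For projective spaces, the obvious teaching set is much larger.

\begin{example}\label{eg:projective}
Embed $\RP^m$ as the set of matrices $xx^*$ with $|x|=1$, using the Frobenius norm. A symmetric matrix has two nearest points in this set only if its top eigenvalue $\lambda$ is repeated. Its squared distance to the set is then at least $(1-\lambda)^2+\lambda^2\ge1/2$. So the reach is at least $1/\sqrt2$.

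By \cite[Proposition 3.1]{NSW}, the union of the $\e$-balls around an $\e/2$-dense subset of a manifold deformation retracts to the manifold, provided $\e$ is less than $\sqrt{3/5}$ times the reach. Take $\e=1/2$. The map $x\mapsto xx^*$ is $\sqrt2$-Lipschitz on the unit sphere, which has a $1/6$-dense subset of size at most $13^{m+1}$. Therefore $T(\RP^m)\le13^{m+1}$. Hermitian matrices give $T(\CP^m)\le13^{2m+2}$ in the same way.

A teacher is hardly needed here. For large $C$, a uniform random sample of size $C^m$ meets every cap of radius $1/12$ centered on a $1/12$-net with probability tending to $1$, and is then dense enough.
\end{example}

One might hope to teach $\RP^m$ with a delicate configuration like that of Example~\ref{eg:sphere}. Our first theorem rules this out. It says that whatever a union of few balls does in high dimensions is not detected by its low-dimensional topology.

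\begin{theorem}\label{thm:postnikov}
Let $U$ be a connected union of $n\ge2$ balls of arbitrary radii in a Euclidean space of any dimension. For every $p\ge1$, the map $\tau_p:U\to P_pU$ factors, up to homotopy, through a finite complex of dimension at most $Cp\log n$.
\end{theorem}

The factorizations for different $p$ can be chosen compatibly. This leads to a bound for every manifold.

\begin{theorem}\label{thm:cat}
Let $\M$ be a manifold, or a connected finite complex, of dimension $m$ and category $k\ge1$. Then
\[
T(\M)\ \ge\ T_*(\M)\ \ge\ \exp\Big(\frac{c\,k}{\log(2m/k)}\Big),
\]
where the first inequality concerns manifolds. Moreover, every connected union of $n\ge2$ balls has category at most $C\log^2n$.
\end{theorem}

An $m$-manifold is called \emph{essential} if its map to $K(\pi_1,1)$ cannot be deformed into the $(m-1)$-skeleton. Examples are real projective spaces, lens spaces, tori and hyperbolic manifolds.

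\begin{corollary}\label{cor:exp}
\leavevmode
\begin{enumerate}
\item[(a)] Every essential $m$-manifold and every symplectic $m$-manifold has $T_*\ge e^{cm}$. The second class contains all smooth complex projective varieties.
\item[(b)] The unitary group $U(j)$, and every product of $j$ manifolds of the same positive dimension, has $T_*\ge e^{cj}$.
\item[(c)] For $\RP^m$ and $\CP^m$, both $T$ and $T_*$ are $e^{\Theta(m)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let a union $U$ of $n$ balls dominate $\M$. Passing to a component, assume that $U$ is connected. By naturality, $\M\to P_p\M$ factors through $U\to P_pU$, and so through a complex of dimension at most $Cp\log n$. For $p=1$ and essential $\M$, cellular approximation gives $m\le C\log n$.

For general $p$, it follows that a nonzero product of cohomology classes of degrees at most $p$ has total degree at most $Cp\log n$. Apply this to the top power of a symplectic class, to the product of the generators of $H^*(U(j))$, which have degrees $1,3,\dots,2j-1$, and to the product of the top mod $2$ classes of the factors of a product. Part (c) follows from (a) and Example~\ref{eg:projective}.
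\end{proof}

\begin{remark}
By Example~\ref{eg:projective}, the order $\log n$ in Theorem~\ref{thm:postnikov} is optimal for each fixed $p$.
\end{remark}

The proofs occupy the next four subsections. We map the nerve of the balls into hyperbolic space, and call its image $A$. From a point far from $A$, either few or many directions lead to $A$. The points that see few directions can be cut away, which leaves a neighborhood of $A$ of low homotopy dimension. At a point that sees many directions, a Gaussian vector selects a family of balls of which any few intersect. Making these selections continuously maps the neighborhood back to the Postnikov section.

\subsection{Virtual points}

Fix a connected union $U$ of balls $B(x_i,r_i)\subset\R^d$, $1\le i\le n$. Projecting orthogonally to an affine subspace that contains the centers is a deformation retraction of $U$. So we may assume $1\le d\le n-1$. Put
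\[
f_i(x)=r_i^2-|x-x_i|^2 .
\]
Let $K$ be the nerve, realized as the set of probability vectors $\mu\in\R^n$ such that the balls with $\mu_i>0$ have a common point. Convex combinations of balls are again balls, as in \cite{Ed}. Explicitly, for $\mu\in K$ and $\bar\mu=\sum_i\mu_ix_i$,
\begin{equation}\label{eq:pencil}
\sum_i\mu_if_i(x)=\rho_\mu^2-|x-\bar\mu|^2 .
\end{equation}
The left side is positive somewhere, so this defines a continuous function $\rho_\mu>0$ on $K$. By \eqref{eq:pencil}, $B(\bar\mu,\rho_\mu)\subset U$.

For $q\ge1$, let $\widehat K_q$ be the complex of all sets of indices whose subsets of size at most $q+1$ lie in $K$. Then $K\subset\widehat K_{q+1}\subset\widehat K_q$, and $\widehat K_q$ has the same $q$-skeleton as $K$.

Given $y,\xi\in\R^d$ and $h\ge0$, define the scores
\[
s_i(y,h,\xi)=f_i(y)+2h\ip{\xi}{x_i-y}-h^2 .
\]
We call $(y,h,\xi)$ a \textbf{$q$-virtual point} if
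\begin{itemize}
\item[(V1)] some score is positive, and
\item[(V2)] for every set $\sigma$ of at most $q+1$ indices, the orthogonal projection of $\xi$ to $\operatorname{span}\{x_i-y:i\in\sigma\}$ has norm at most $1$.
\end{itemize}
The vector $\xi$ itself may be very long. When (V1) holds, let $\nu(y,h,\xi)$ be the probability vector proportional to $(\max(s_i,0))_i$. It is continuous and does not depend on $q$.

\begin{lemma}\label{lem:virtual}
The map $\nu$ sends $q$-virtual points into $\widehat K_q$. The map $\mu\mapsto\nu(\bar\mu,0,0)$ sends $K$ to $K$ and is homotopic to the identity.
\end{lemma}

\begin{proof}
Let $\sigma$ consist of at most $q+1$ indices with positive scores, and let $\zeta$ be the projection in (V2). For $i\in\sigma$,
\[
f_i(y+h\zeta)=f_i(y)+2h\ip{\xi}{x_i-y}-h^2|\zeta|^2\ge s_i>0 .
\]
So $\sigma\in K$, which proves the first claim.

By the nerve theorem, $x\mapsto\nu(x,0,0)$ is a homotopy equivalence $U\to K$. If $\mu=\nu(x,0,0)$, then $x\in B(\bar\mu,\rho_\mu)$ by \eqref{eq:pencil}, so the segment from $x$ to $\bar\mu$ lies in $U$. Hence $\mu\mapsto\bar\mu$ is a left homotopy inverse of this equivalence, and therefore also a right one.
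\end{proof}

Let $\HH=\R^d\times(0,\infty)$ be the upper half-space model of hyperbolic space, with distance $\dist$. Define
\[
\iota:K\to\HH,\qquad\iota(\mu)=(\bar\mu,\rho_\mu/50),\qquad A=\iota(K).
\]
The set $A$ is compact. For points $o=(y,h)$ and $a=(x,t)$ of $\HH$, put
\[
N(o,a)=h^2+t^2+|x-y|^2,\qquad\kappa(o,a)=\frac{2h(x-y)}{N(o,a)}\in\R^d .
\]
Then $|\kappa|\le1$ and $\cosh\dist(o,a)=N(o,a)/(2ht)$.

\begin{lemma}\label{lem:V1}
Let $o\in\HH$ and $\xi\in\R^d$. Then $(o,\xi)$ satisfies \textup{(V1)} if, for some $a\in A$, one of the following holds:
\begin{enumerate}
\item[(i)] $\ip{\xi}{\kappa(o,a)}\ge1$;
\item[(ii)] $\cosh\dist(o,a)\le11$ and $\ip{\xi}{\kappa(o,a)}\ge-4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=\iota(\mu)=(\bar\mu,t)$, so that $\rho_\mu=50t$. By \eqref{eq:pencil},
\[
\sum_i\mu_is_i(o,\xi)=2501\,t^2+N(o,a)\big(\ip{\xi}{\kappa(o,a)}-1\big).
\]
This is positive in case (i). In case (ii) we have $N\le22ht\le22t\sqrt N$, so $N\le484t^2$. The sum is then at least $(2501-5\cdot484)t^2>0$.
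\end{proof}

\subsection{Neighborhoods of low dimension}

For a standard Gaussian vector $\gamma\in\R^d$ and integers $q\ge0$, set
\[
W(o)=\E\max_{a\in A}\ip{\gamma}{\kappa(o,a)},\qquad R_q=10\sqrt{(q+1)\log n}.
\]
Call $o$ \textbf{near} if $\cosh\dist(o,A)<10$, and let
\[
G_q=\{o\in\HH:\ o\text{ is near, or }W(o)>5R_q\}.
\]
Since $W$ is continuous, these are open neighborhoods of $A$.

Call a smooth function on $\HH$ \textbf{$D$-convex} if its Riemannian Hessian has nonnegative trace on every $D$-dimensional tangent subspace. The condition is vacuous for $D>d+1$. It is preserved by sums. It implies $D'$-convexity for $D'\ge D$, by averaging over coordinate subspaces. The use of such functions to bound homotopy dimension goes back to Sha and Wu \cite{Sha,Wu}; see also \cite{HL}.

\begin{lemma}\label{lem:barrier}
There are integers $D_1\le D_2\le\cdots$ with $D_q\le CR_q^2$ and the following property. For each $o\notin G_q$ there is a smooth $D_q$-convex function $\phi\ge0$ on $\HH$ that vanishes on $A$ and is positive at $o$.
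\end{lemma}

\begin{proof}
Use hyperboloid coordinates $(X_0,\mathbf X)\in\R\times\R^{d+1}$ centered at $o=(y,h)$. At a point $a=(x,t)$ they are
\[
X_0=\frac{N(o,a)}{2ht},\qquad
\mathbf X=\Big(\frac{x-y}{t},\ \frac{|x-y|^2+t^2-h^2}{2ht}\Big),\qquad X_0^2-|\mathbf X|^2=1 .
\]
The first $d$ coordinates of $\mathbf X/X_0$ form the vector $\kappa(o,a)$. Let $A'$ be the image of $A$ under $\mathbf X/X_0$. Since $o$ is not near, $0.99\le|v|^2<1$ for $v\in A'$. The last coordinate adds at most $1$ to the expected Gaussian maximum, so this maximum over $A'$ is at most $W(o)+1\le6R_q$.

Let $S$ be a maximal subset of $A'$ with mutual distances at least $0.4$. Sudakov's inequality gives $|S|<2^\ell$, where $\ell=\lceil C_1R_q^2\rceil$. Put $D_q=2\ell+2$, and for $v\in S$ define
\[
u_v=2X_0-\sqrt5\,\ip{\mathbf X}{v}.
\]
Then $u_v(o)=2$. Every $v'\in A'$ is within $0.4$ of some $v\in S$, and then $\ip{v'}{v}\ge0.99-0.08>2/\sqrt5$. So at each point of $A$ some $u_v$ is negative.

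Each $u=u_v$ is the restriction of a linear function to the hyperboloid. Hence its Hessian is $u$ times the metric, and
\[
|\nabla u|^2=u^2+5|v|^2-4\le u^2+1 .
\]
Where $u\ge1$, the trace of the Hessian of $u^{-\ell}$ on a $D_q$-dimensional subspace is therefore at most
\begin{equation}\label{eq:trace}
\ell u^{-\ell}\big(-D_q+(\ell+1)(1+u^{-2})\big)\le0 .
\end{equation}

Let $\chi:\R\to[0,\infty)$ be smooth, convex and nonincreasing, with zero set $[1,\infty)$. Where all $u_v$ are positive, put $\Sigma=\sum_{v\in S}u_v^{-\ell}$ and $\phi=\chi(\Sigma)$. Elsewhere put $\phi=0$. Then $\phi$ vanishes wherever $\min_vu_v\le1$, so it is smooth and vanishes on $A$. Where $\min_vu_v\ge1$, its Hessian is
\[
\chi'(\Sigma)\,\nabla^2\Sigma+\chi''(\Sigma)\,d\Sigma\otimes d\Sigma ,
\]
so $\phi$ is $D_q$-convex by \eqref{eq:trace}. Finally $\Sigma(o)=|S|\,2^{-\ell}<1$, so $\phi(o)>0$.
\end{proof}

From now on fix an integer $q_0$, as large as needed.

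\begin{proposition}\label{prop:thin}
There are compact sets $Y_1\supset\dots\supset Y_{q_0}\supset A$ such that $Y_q\subset G_q$, and $Y_q$ is homotopy equivalent to a finite simplicial complex of dimension less than $D_q$.
\end{proposition}

\begin{proof}
Let $\Phi_0$ be the hyperbolic cosine of the distance to a fixed point. It is proper and has positive definite Hessian. Choose $b_0>b_1>\dots>b_{q_0}>\max_A\Phi_0$.

The set $F_q=\{\Phi_0\le b_0\}\setminus G_q$ is compact. By Lemma~\ref{lem:barrier}, a finite sum of nonnegative $D_q$-convex functions vanishes on $A$ and is positive on $F_q$. Inductively, let $\Phi_q$ be $\Phi_{q-1}$ plus a multiple of this sum, so large that $\Phi_q>b_0$ on $F_q$. Then
\[
\Phi_q\ge\Phi_{q-1},\qquad\Phi_q=\Phi_0\text{ on }A,\qquad\{\Phi_q\le b_0\}\subset G_q .
\]
Also $\Phi_q$ is proper, and its Hessian has positive trace on every $D_q$-dimensional subspace.

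The last property survives a small $C^2$ perturbation with compact support. Use one to make $\Phi_q$ Morse on $\{\Phi_q\le b_0\}$. Let $Y_q$ be a regular sublevel set of the perturbed function with
\[
\{\Phi_q\le b_q\}\subset Y_q\subset\{\Phi_q\le b_{q-1}\}.
\]
These inclusions give $A\subset Y_{q+1}\subset Y_q\subset G_q$. Every critical point in $Y_q$ has index less than $D_q$. By Morse theory, $Y_q$ is homotopy equivalent to a finite CW complex of dimension less than $D_q$, and hence to a finite simplicial complex of the same dimension \cite[Theorem 2C.5]{Hatcher}.
\end{proof}

\subsection{Choosing virtual points continuously}

Tile $\R^{d+1}$ by a grid of small congruent axis-parallel cubes. Let $Z_q$ be the cubical complex formed by the closed $(d+1)$-cubes that meet $Y_q$. Then $Z_1\supset\dots\supset Z_{q_0}$. By compactness, we can take the grid so fine that $Z_q\subset G_q$ for all $q$, and that any two points $o,z$ in one cube of $Z_1$ satisfy
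\begin{equation}\label{eq:mesh}
\dist(o,z)\le\tfrac1{20},\qquad|\kappa(o,a)-\kappa(z,a)|\le d^{-1/2}\quad\text{for all }a\in A .
\end{equation}

At a single point $o\in G_q$, the pair $(o,\gamma/R_q)$ is a $q$-virtual point with high probability. We have no bound on the number of cubes, so a union bound cannot handle all points together. The local lemma can.

\begin{proposition}\label{prop:field}
There is a continuous map $g:Z_1\to\R^d$ with the following property. Let $1\le q\le q'\le q_0$ and $o\in Z_{q'}^{(q)}$. Then $(o,\lambda g(o))$ is a $q$-virtual point
\begin{enumerate}
\item[(a)] for all $\lambda\in[1/R_{q'},\,1/R_q]$;
\item[(b)] for all $\lambda\in[0,\,1/R_q]$, if $\dist(o,A)\le1/20$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The random field.} For indexing only, rescale so that the grid has vertex set $\Z^{d+1}$. Subdivide it into the \emph{fine} grid with vertex set $d^{-1}\Z^{d+1}$. The \emph{level} of a fine vertex is its number of non-integer coordinates. Take independent standard Gaussian vectors $\gamma_v\in\R^d$, one for each $v\in\Z^{d+1}$. For a fine vertex $z$ and $1\le l\le d$, let the $l$-th coordinate of $g(z)$ be the $l$-th coordinate of $\gamma_v$, where
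\[
v=\Big\lfloor z+\frac{l-1}{d}\,(1,\dots,1)\Big\rfloor
\]
and the floor is taken coordinatewise. Extend $g$ multilinearly over each fine cube. This field has the following properties.
\begin{enumerate}
\item[(1)] If $z$ has level $j$, then $g(z)$ is a standard Gaussian vector and depends on at most $j+1$ of the $\gamma_v$. Indeed, as $l$ increases, only $j$ coordinates of $v$ can change, and each changes at most once.
\item[(2)] A given $\gamma_v$ is used by at most $\binom{d+1}{j}(2d)^j\le n^{3j}$ fine vertices of level $j$. Indeed, such a vertex differs from $v$ in exactly $j$ coordinates, by less than $1$ in each.
\item[(3)] The values of $g$ at the vertices of a fine cube of dimension at most $q$ agree outside a set of at most $q$ coordinates. Indeed, changing one coordinate of $z$ from $r/d$ to $(r+1)/d$ changes $v$ only for the one $l$ with $r+l\equiv0\pmod d$.
\end{enumerate}

\emph{The events.} Let $z=(y_z,h_z)$ be a fine vertex in $Z_1$, of level $j$. If $z$ is near, fix $a_z\in A$ with $\cosh\dist(z,a_z)<10$. We require two things of $g(z)$.
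\begin{enumerate}
\item[(E1)] For every $q\ge j$, and every subspace spanned by at most $2q+1$ of the vectors $x_1-y_z,\dots,x_n-y_z,e_1,\dots,e_d$, the projection of $g(z)$ to that subspace has norm at most $R_q$. Here $e_1,\dots,e_d$ is the standard basis.
\item[(E2)] If $z$ is near, then $\ip{g(z)}{\kappa(z,a_z)}\ge-R_j$. Otherwise, $\max_{a\in A}\ip{g(z)}{\kappa(z,a)}\ge W(z)-R_j$.
\end{enumerate}
For each $q$ there are at most $(2n)^{2q+1}\le n^{4q+2}$ subspaces in (E1). Each projection has expected norm at most $\sqrt{2q+1}\le R_q/2$. By concentration, its norm exceeds $R_q$ with probability at most $e^{-R_q^2/8}\le n^{-12(q+1)}$. The functions of $g(z)$ in (E2) are $1$-Lipschitz, with means $0$ and $W(z)$. So the event $E_z$ that (E1) or (E2) fails satisfies
\[
\Pr[E_z]\le\sum_{q\ge j}n^{-8(q+1)-2}+n^{-50(j+1)}\le n^{-8(j+1)} .
\]

Put $w_z=n^{-5(j+1)}$. By (2), the weights of all the events that use a given $\gamma_v$ sum to at most $\sum_{i\ge0}n^{3i-5(i+1)}<1/2$. By (1),
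\[
w_z\prod_{z'\sim z}(1-w_{z'})\ge n^{-5(j+1)}\,2^{-(j+1)}\ge\Pr[E_z].
\]
The local lemma gives a choice of the $\gamma_v$ for which (E1) and (E2) hold at every fine vertex of $Z_1$. Fix such a choice.

\emph{Verification.} The point $o=(y,h)$ lies in a fine cube $Q\subset Z_{q'}^{(q)}$. Its dimension and the levels of its vertices are at most $q$. For each vertex $z$ of $Q$, the vector $y-y_z$ is a combination of at most $q$ of the $e_l$. So for $|\sigma|\le q+1$, the span of $\{x_i-y:i\in\sigma\}$ lies in one of the subspaces in (E1). The projection of $g(z)$ to this span thus has norm at most $R_q$. The same holds for $g(o)$, which is a convex combination of these $g(z)$. This proves (V2) for $0\le\lambda\le1/R_q$.

Now fix one vertex $z$ of $Q$. Property (3), with (E1) for coordinate subspaces, gives $|g(o)-g(z)|\le2R_q$. Also (E1) gives $|g(z)|\le\sqrt d\,R_q$. Together with $|\kappa|\le1$ and \eqref{eq:mesh}, this yields
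\begin{equation}\label{eq:transfer}
\ip{g(o)}{\kappa(o,a)}\ge\ip{g(z)}{\kappa(z,a)}-3R_q\qquad\text{for all }a\in A .
\end{equation}

Suppose $z$ is near, as it always is under the hypothesis of (b). Then $\cosh\dist(o,a_z)\le10e^{1/20}<11$. By (E2) and \eqref{eq:transfer}, $\ip{g(o)}{\kappa(o,a_z)}\ge-4R_q$. Lemma~\ref{lem:V1}(ii) gives (V1) for $0\le\lambda\le1/R_q$.

Suppose $z$ is not near. Since $z\in G_{q'}$, we have $W(z)>5R_{q'}$. By (E2) and \eqref{eq:transfer}, some $a\in A$ has $\ip{g(o)}{\kappa(o,a)}\ge5R_{q'}-4R_q\ge R_{q'}$. Lemma~\ref{lem:V1}(i) gives (V1) for $\lambda\ge1/R_{q'}$.
\end{proof}

\subsection{Proofs of the two theorems}

Write $P_p=P_pK$.

\begin{proposition}\label{prop:tower}
For $1\le p<q_0$ there are maps $\psi_p:Z_{p+1}\to P_p$ such that:
\begin{enumerate}
\item[(i)] $\psi_p\circ\iota$ is homotopic to $\tau_p$;
\item[(ii)] for $p\le p'$, the composite of $\psi_{p'}$ with $P_{p'}\to P_p$ is homotopic to the restriction of $\psi_p$ to $Z_{p'+1}$.
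\end{enumerate}
\end{proposition}

\begin{proof}
Put $q=p+1$. By (P), $\tau_p$ extends to a map $\hat\tau_p:\widehat K_q\to P_p$. By Proposition~\ref{prop:field}(a) and Lemma~\ref{lem:virtual}, the formula
\[
\theta_q(o)=\nu\big(o,\,g(o)/R_q\big)
\]
defines a map $Z_q^{(q)}\to\widehat K_q$. By (P) again, $\hat\tau_p\circ\theta_q$ extends to a map $\psi_p$ on $Z_q$. It suffices to check (i) and (ii) on $p$-skeleta.

(i) Cellular approximation deforms $\iota|_{K^{(p)}}$ within $Z_q$ to a map $\iota'$ into $Z_q^{(p)}$. The deformation only pushes points from open cubes to their boundaries. So $\iota'(\mu)$ and $\iota(\mu)$ lie in a common cube, and are at distance at most $1/20$. By Proposition~\ref{prop:field}(b), decreasing $\lambda$ to $0$ is a homotopy in $\widehat K_q$ from $\theta_q\circ\iota'$ to $\mu\mapsto\nu(\iota'(\mu),0)$.

As in Lemma~\ref{lem:V1}, $N(\iota'(\mu),\iota(\mu))\le484(\rho_\mu/50)^2<\rho_\mu^2$. Hence both $\iota'(\mu)$ and $(\bar\mu,0)$ lie in the convex set
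\[
\{(y,h):\ h\ge0,\ |y-\bar\mu|^2+h^2<\rho_\mu^2\}.
\]
By \eqref{eq:pencil}, $(y,h,0)$ is a $q$-virtual point for every $(y,h)$ in this set. Moving along straight segments therefore continues the homotopy to $\mu\mapsto\nu(\bar\mu,0,0)$. By Lemma~\ref{lem:virtual}, this map is homotopic to the inclusion of $K^{(p)}$. Composing with $\hat\tau_p$ proves (i).

(ii) Put $q'=p'+1$. By Proposition~\ref{prop:field}(a), increasing $\lambda$ from $1/R_{q'}$ to $1/R_q$ is a homotopy from $\theta_{q'}$ to $\theta_q$, as maps $Z_{q'}^{(p)}\to\widehat K_q$. It remains to compare two maps $\widehat K_{q'}\to P_p$, namely the restriction of $\hat\tau_p$ and the composite of $\hat\tau_{p'}$ with $P_{p'}\to P_p$. They are homotopic on $K$, which contains the $p$-skeleton, so they are homotopic by (P).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:postnikov}]
Recall that $U\simeq K$. By Proposition~\ref{prop:tower}(i), $\tau_p$ factors up to homotopy through $Y_{p+1}$, since $\iota(K)\subset Y_{p+1}\subset Z_{p+1}$. By Proposition~\ref{prop:thin}, $Y_{p+1}$ is homotopy equivalent to a finite complex of dimension less than $D_{p+1}\le C_2\,p\log n$.
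\end{proof}

To pass to the category we need one more lemma. Its proof combines Schwarz's fiberwise join \cite{Schwarz} with Ostrand's multiple covers, a method taken from Dranishnikov \cite{Dra}; see also \cite{OS}.

\begin{lemma}\label{lem:mixing}
Let $Y$ be a finite simplicial complex of dimension at most $D$, and let $f:Y\to X$ be a map. Let $\pi:X\to X'$ be a map of path-connected spaces whose homotopy fiber $F$ is $p$-connected, with $p\ge1$. Then
\[
\cat f\le\cat(\pi f)+\lfloor D/(p+1)\rfloor .
\]
\end{lemma}

\begin{proof}
Put $r=\cat(\pi f)$ and $b=\lfloor D/(p+1)\rfloor$. Take a partition of unity subordinate to $r+1$ open sets on which $\pi f$ is null-homotopic. Let $0=S_0\le S_1\le\dots\le S_{r+1}=1$ be its partial sums. Choose distinct numbers $\lambda_0,\dots,\lambda_{r+b}\in(0,1)$, and let $O_i$ be the disjoint union over $j$ of the open sets $\{S_j<\lambda_i<S_{j+1}\}$. Then $\pi f$ is null-homotopic on $O_i$. A point lies outside $O_i$ only if one of $S_1,\dots,S_r$ equals $\lambda_i$ there. So every point lies in at least $b+1$ of the $O_i$.

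A null-homotopy on $O_i$ lifts $f|_{O_i}$ to a map $\tilde f_i:O_i\to F$. Let $\mathcal E_i\to O_i$ be the pullback of the path fibration of $F$. Its fiber $\Omega F$ is $(p-1)$-connected.

Subdivide $Y$ so that, for each vertex $v$, the set $I(v)$ of those $i$ for which $O_i$ contains the closed star of $v$ has at least $b+1$ elements. For a simplex $\sigma$, let $I(\sigma)$ be the union of $I(v)$ over its vertices. Form over $\sigma$ the fiberwise join of the $\mathcal E_i$ with $i\in I(\sigma)$. This fibration contains the ones formed over the faces of $\sigma$. Its fiber is a join of at least $b+1$ copies of $\Omega F$, so its connectivity is at least $(b+1)(p+1)-2\ge D-1$.

We can therefore build a section $\sum_it_i(y)\,\omega_i(y)$ one simplex at a time, in order of increasing dimension. The $r+b+1$ open sets $\{t_i>0\}$ cover $Y$. On $\{t_i>0\}$ the paths $\omega_i(y)$ give a null-homotopy of $\tilde f_i$, and hence of $f$.
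\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
Let $k_p$ be the category of the restriction of $\psi_p$ to $Y_{p+1}$. By Proposition~\ref{prop:thin}, $k_1\le C_2\log n$. Apply Lemma~\ref{lem:mixing} to $\psi_{2p}$, on a low-dimensional model of $Y_{2p+1}$, and to the map $P_{2p}\to P_p$. Since $Y_{2p+1}\subset Y_{p+1}$, Proposition~\ref{prop:tower}(ii) gives
\[
k_{2p}\le k_p+\frac{D_{2p+1}}{p+1}\le k_p+2C_2\log n .
\]
By induction and Proposition~\ref{prop:tower}(i), the map $U\to P_pU$ has category at most $2C_2(j+1)\log n$ when $p=2^j$.

Now let $U$ dominate $\M$. As before we may assume that $U$ is connected, and $n\ge2$ because $k\ge1$. The map $\M\to P_p\M$ factors through $U\to P_pU$. Apply Lemma~\ref{lem:mixing} to the identity of $\M$ and to $\M\to P_p\M$, with $p=2^j$. This gives
\[
k\le2C_2(j+1)\log n+m/2^j\qquad\text{for every }j\ge0 .
\]
Take the least $j$ with $2^j\ge2m/k$. The last term is then at most $k/2$. Since $k\le m$, we also have $j+1\le3\log_2(2m/k)$. Hence
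\[
k\le12\,C_2\log n\cdot\log_2(2m/k),
\]
which is the first claim. For the second, apply this inequality to the nerve $K$, whose dimension is less than $n$.
\end{proof}

\subsection{Comparison with demonstrations}

In \cite{WGS}, a demonstration of a surface lists sequences of points. The learner fills in curves and curved faces, and the same point may be used many times. We extend this to higher dimensions in the simplest way. The learner spans a curved simplex on each sequence, and two simplices meet only in their common face. A triangulation of $\M$ is then a demonstration whose distinct points are its vertices.

Such demonstrations never need more points than balls do to convey a homotopy type, because the teacher can list the nerve. In the other direction there is no polynomial bound.

\begin{proposition}\label{prop:gap}
The manifold $\RP^m$ has a demonstration with $e^{O(\sqrt m\log m)}$ distinct points, whereas every union of balls that dominates it uses at least $e^{cm}$ balls.
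\end{proposition}

\begin{proof}
Adiprasito, Avvakumov and Karasev \cite[Corollary 2.2]{AAK} triangulate $\RP^m$ with at most $e^{(1/2+o(1))\sqrt m\log m}$ vertices. The lower bound is Corollary~\ref{cor:exp}(a).
\end{proof}

\begin{remark}
We count distinct points, as in the nine-point torus of \cite{WGS}. We do not claim that the list of sequences is short. Proposition~\ref{prop:gap} also shows that Theorem~\ref{thm:postnikov} and the first claim of Theorem~\ref{thm:cat} fail for general complexes with $n$ vertices. They depend on the balls being round.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For a learner who forms unions of balls, the exponential cost of many manifolds is forced by their homotopy type. It remains when randomness is removed, when the embedding is chosen freely, and when every point carries its own radius. For projective spaces, a teacher of points can at best change the base of the exponential. For $\RP^m$, a teacher who also says how the points are connected needs only subexponentially many of them. Appendix~\ref{app:negative} shows that negative examples can give an even larger saving.

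We have made no attempt to optimize the constants, and two questions remain open. The largest category of a connected union of $n$ balls lies between $c\log n$ and $C\log^2n$ for large $n$. If the lower value is correct, the factor $\log(2m/k)$ in Theorem~\ref{thm:cat} can be removed. Also, the lower bound for the $m$-torus is $e^{cm}$, while a sufficiently dense grid on a product of unit circles has $(C\sqrt m)^m$ points. We do not know which is closer to its minimal teaching number.

\appendix

\section{Teaching from negative examples}\label{app:negative}

Suppose the data lie on a sphere and mark places where the manifold is absent. The learner removes a cap around each point and keeps the rest. No analogue of Corollary~\ref{cor:exp} holds for this learner.

\begin{example}
Let $m\ge2$ and $r=\lceil\pi\sqrt m\,\rceil$. Let $P\subset\R^2$ be a closed regular $r$-gon circumscribed about the unit circle. Since $\sin^2(\pi/r)<1/m$, every point of $P$ has squared norm less than $m/(m-1)$. The set
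\[
X=\Big\{(z_1,\dots,z_m)\in P^m:\ \sum_j|z_j|^2=m\Big\}
\]
is a sphere of dimension $2m-1$ with $mr$ congruent open caps removed, one for each facet of $P^m$.

No $z_j$ vanishes on $X$, since the other $m-1$ squared norms sum to less than $m$. Keep the direction of each $z_j$ fixed and move $|z_j|^2$ linearly to $1$. This is a deformation retraction of $X$ onto the product of the $m$ unit circles. So $O(m^{3/2})$ negative examples teach the $m$-torus, while Corollary~\ref{cor:exp} shows that $e^{cm}$ positive examples are necessary.
\end{example}

\end{document}
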